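# Learning DNF from Persistently Noisy Queries: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jackson, Shamir and Shwartzman proved that DNF is learnable in polynomial time under the uniform distribution from membership queries with persistent classification noise. We give a short proof whose only imported tools are the inequalities of Chebyshev and Hoeffding. It rests on two points:

(1) With overwhelming probability, the noise is almost uncorrelated with every parity.

(2) A learner that subtracts its current prediction from the noisy label needs no other property of the noise.

The proof uses no statistical queries, dimension bounds or intermediate noise model, and the noise rate need not be known. Separately, we derive the same authors' theorems on first and second order statistical queries from one product formula.

*Key words:* Membership Query, Persistent Noise, Disjunctive Normal Form, Parity, Statistical Query

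## 1 Introduction

What can be learned from a teacher who is sometimes wrong and never changes an answer? In the model of persistent classification noise [6], each label of the target is flipped, once and for all, with probability $\eta<1/2$. Repeating a query is useless. Moreover, the learner's later steps depend on the very noise they must withstand.

Jackson's Harmonic Sieve [10] learns DNF under the uniform distribution from noiseless membership queries. His first analysis of the noisy case overlooked the dependence just mentioned. Jackson, Shamir and Shwartzman [11] supplied a correct proof. They express the Sieve through second order statistical queries, compensate these for "pair-consistent" noise, bound the dimension of the query class, and pass to persistent noise by a collision estimate. Other proofs were given by Bshouty and Feldman [1] and by Feldman [2].

The noiseless algorithm has since been simplified by Feldman [3,4], and [4] is the work closest to ours. Gheorghiu's recent agnostic learner [5] handles much worse noise, but its time bound is superpolynomial at inverse-polynomial error, so it does not subsume the theorem of [11].

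We prove that theorem directly. Let $g$ be the noisy target. The learner keeps a sum $F$ of parities, clips it to an interval $[-\lambda,\lambda]$, and looks for a parity correlated with the difference between $g$ and the clipped sum. If it finds one, it adds it to $F$. Otherwise it outputs the sign of $F$. Two claims make up the analysis:

(1) If $\lambda\le 1-2\eta$ and the learner stops, its output is accurate.

(2) If $\lambda$ is close to $1-2\eta$, the learner stops quickly.

It therefore suffices to try values of $\lambda$ in increasing order.

Section 2 contains the whole probabilistic analysis of the noise, and Section 3 shows how to find a correlated parity. Section 4 proves the main result, Theorem 4.2, and compares the proof with earlier ones. The three lemmas are known in substance, and each is proved in full and credited. Section 5, which the DNF result does not need, reproves the general simulation theorems of [11].

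## 2 Persistent noise, correlation with parities

Let $X=\{0,1\}^n$, and let $\langle u,v\rangle=\mathbf E[u(x)v(x)]$ with $x$ uniform in $X$. For $A\subseteq\{1,\dots,n\}$ put $\chi_A(x)=(-1)^{\sum_{i\in A}x_i}$. By a *parity* we mean any of the $2^{n+1}$ functions $\pm\chi_A$. Both signs are allowed, and the constants are included.

The target is a function $f:X\to\{-1,1\}$, with $1$ meaning "true". A query at $x$ returns
$$g(x)=f(x)\xi(x).$$
The signs $\xi(x)$, $x\in X$, are drawn independently before learning begins, each being $-1$ with probability $\eta$. Their mean is $\rho=1-2\eta>0$.

We use Hoeffding's inequality in the following form. An average of $m$ independent variables with values in $[-B,B]$ exceeds its expectation by more than $\gamma$ with probability at most $\exp(-\gamma^2m/(2B^2))$.

**Lemma 2.1** *Let $\gamma>0$. Except with probability at most $\delta_0=2^{n+1}\exp(-\gamma^22^{n-1})$ over $\xi$,*
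$$|\langle g-\rho f,\chi\rangle|\le\gamma\quad\text{for every parity }\chi. \tag{2.1}$$

**PROOF.** The number $\langle g,\chi\rangle$ is an average of $2^n$ independent signs, and its expectation is $\rho\langle f,\chi\rangle$. Apply Hoeffding's inequality and sum over the parities, which are closed under negation. $\square$

This observation goes back to Jackson's treatment of weak learning under noise [10]. Once (2.1) holds, we regard $g$ as a fixed function, so repeated and adaptive queries need no special attention.

## 3 Membership queries, search for a parity

The next lemma concerns an arbitrary bounded function and does not involve noise.

**Lemma 3.1** *There is a randomized procedure* `Search` *which, given $\gamma,\beta\in(0,1)$ and query access to $r:X\to[-2,2]$, runs in time polynomial in $n$, $1/\gamma$ and $\log(1/\beta)$ and returns a parity or "none". With probability at least $1-\beta$ its answer is correct, in this sense:*

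*(i) if it returns $\chi$, then $\langle r,\chi\rangle\ge3\gamma$;*

*(ii) if it returns "none", then $\langle r,\chi\rangle\le5\gamma$ for every parity $\chi$.*

**PROOF.** Let $k$ be least such that $m=2^k-1\ge n/\gamma^2$. A *trial* draws points $z_1,\dots,z_k\in X$ and signs $\sigma,b_1,\dots,b_k$, uniformly and independently. For nonempty $J\subseteq\{1,\dots,k\}$ put $z_J=\bigoplus_{j\in J}z_j$ and $b_J=\sigma\prod_{j\in J}b_j$. With $e_i$ the $i$th unit vector, the trial computes
$$Y_i=\frac1m\sum_{J\neq\emptyset} b_J\,r(z_J\oplus e_i),\qquad i=1,\dots,n,$$
and proposes the candidate $\sigma\chi_{\{i\,:\,Y_i<0\}}$.

Suppose $\chi=\sigma^*\chi_A$ has $\langle r,\chi\rangle>5\gamma$. Whatever the $z_j$ are, with probability $2^{-k-1}$ we have $\sigma=\sigma^*$ and $b_j=\chi_A(z_j)$ for all $j$. Condition on this event, which leaves the $z_j$ uniform and independent. Then
$$b_J=\chi(z_J)=\chi_A(e_i)\,\chi(z_J\oplus e_i),$$
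so $\chi_A(e_i)Y_i$ is the average of $r\chi$ over the $m$ points $z_J\oplus e_i$. These points are uniform and pairwise independent, because two distinct nonzero vectors over $GF(2)$ are linearly independent. By Chebyshev's inequality,
$$\Pr[\chi_A(e_i)Y_i\le0]\le\frac4{m(5\gamma)^2}<\frac1{2n}.$$
Hence $\{i:Y_i<0\}=A$ with conditional probability at least $1/2$. A trial therefore proposes $\chi$ with probability at least $2^{-k-2}$.

`Search` makes $N=\lceil2^{k+2}\ln(2/\beta)\rceil$ trials. It estimates each candidate's correlation with $r$ from $\lceil8\gamma^{-2}\ln(4N/\beta)\rceil$ fresh uniform points. It returns a candidate whose estimate is at least $4\gamma$, or "none" if there is no such candidate.

If some parity has correlation above $5\gamma$, fix one. The trials all miss it with probability at most $\beta/2$. By Hoeffding's inequality, some estimate errs by more than $\gamma$ with probability at most $\beta/2$. Outside these two events, (i) and (ii) hold. The time bound follows from $2^k=O(n/\gamma^2)$. $\square$

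This is a one-parity form of the theorem of Goldreich and Levin [8], proved by Rackoff's pairwise independence argument (see [7, Section 2.5]).

**Remark:** The noise-tolerant Weak Parity algorithm of [11] also follows. Given $\eta$ and a threshold $\theta\in(0,1]$, run the trials with $r=g$, $\gamma=\rho\theta/20$ and $\beta=\delta2^{-n-1}$. Keep all candidates whose estimate is at least $18\gamma$. Under (2.1), with probability at least $1-\delta$, the list contains every parity with $\langle f,\chi\rangle\ge\theta$, and each of its members has $\langle f,\chi\rangle\ge16\gamma/\rho>\theta/\sqrt2$.

## 4 Application to DNF

### 4.1 Terms and parities

We need one property of DNF. Throughout, $\operatorname{sign}(0)=1$.

**Lemma 4.1** *Let $f$ be a DNF with at most $s$ terms, and let $h:X\to[-\rho,\rho]$. If $\langle\rho f-h,\chi\rangle\le\theta$ for every parity $\chi$, then*
$$\Pr[\operatorname{sign}h\ne f]\le(2s+1)\theta/\rho .$$

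**PROOF.** The $\{0,1\}$-valued indicator $T_j$ of a term is a product of factors $(1\pm\chi_{\{i\}})/2$, and so is an average of parities. Thus $p=2\sum_jT_j-1$ is a combination of parities with nonnegative coefficients of total at most $2s+1$. At every point, $fp\ge1$ and $\rho-fh\ge0$. Therefore
$$\rho\Pr[fh\le0]\le\mathbf E[(\rho-fh)\,fp]=\langle\rho f-h,p\rangle\le(2s+1)\theta.\qquad\square$$

The inequality is due to Kalai, Samorodnitsky and Teng [12], and this proof of it to Feldman [4].

### 4.2 A noise-tolerant learner

The learner is given $n$, a size bound $s$, parameters $\epsilon,\delta\in(0,1)$, and an upper bound $\eta_0<1/2$ on the unknown rate $\eta$. Put
$$K=\left\lceil\frac{6(2s+1)}{\epsilon(1-2\eta_0)}\right\rceil,\qquad\gamma=\frac1K,\qquad\beta=\frac{\delta}{K(K^2+1)},$$
and write $[t]_\lambda$ for the point of $[-\lambda,\lambda]$ nearest to $t$.

> For each *level* $\lambda=\gamma,2\gamma,\dots,1$ in turn, set $F=0$ and repeat the following $K^2+1$ times:
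>
> 1. Let $h=[F]_\lambda$, and call `Search` on $r=g-h$.
> 2. If the answer is "none", output $\operatorname{sign}F$ and stop.
> 3. If the answer is $\chi$, replace $F$ by $F+\gamma\chi$.
>
> If the levels are exhausted, output the constant $1$.

**Theorem 4.2** *The learner runs in time polynomial in $n$, $s$, $1/\epsilon$, $1/(1-2\eta_0)$ and $\log(1/\delta)$. For every DNF $f$ with at most $s$ terms and every persistent noise rate $\eta\le\eta_0$, it outputs a majority vote of parities whose error with respect to $f$ under the uniform distribution is at most $\epsilon$, except with probability at most*
$$\delta+\delta_0,\qquad\delta_0=2^{n+1}\exp(-2^{n-1}/K^2).$$

**PROOF.** There are at most $K(K^2+1)$ calls to `Search`. Evaluating $r$ costs one membership query and a sum of at most $K^2$ parities. This gives the time bound.

By Lemma 2.1 we may fix noise satisfying (2.1), at a cost of $\delta_0$. Each call uses fresh random bits on a function determined before the call, so with probability at least $1-\delta$ all answers are correct. Assume that they are.

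*If the learner stops at a level $\lambda\le\rho$, its output is accurate.* By (ii) and (2.1), $\langle\rho f-h,\chi\rangle\le6\gamma$ for every parity $\chi$. Also $|h|\le\rho$ and $\operatorname{sign}h=\operatorname{sign}F$. Lemma 4.1 bounds the error by $6\gamma(2s+1)/\rho\le\epsilon$.

*The learner stops at a level $\lambda\le\rho$.* Since $\gamma\le\rho\le1$, there is a level $\lambda$ with $0\le\rho-\lambda<\gamma$. Suppose the learner reaches it. By (i) and (2.1), each parity returned at this level satisfies
$$\langle\lambda f-h,\chi\rangle=\langle g-h,\chi\rangle-\langle g-\rho f,\chi\rangle-(\rho-\lambda)\langle f,\chi\rangle\ge\gamma. \tag{4.1}$$
Define
$$\psi(t)=\int_t^\infty(\lambda-[u]_\lambda)\,du\ \ge\ 0.$$
The derivative $\psi'(t)=[t]_\lambda-\lambda$ is $1$-Lipschitz, so $\psi(t+d)\le\psi(t)+d\,\psi'(t)+d^2/2$. Take $t=fF$ and $d=\gamma f\chi$. Clipping is an odd function, so $f\psi'(fF)=h-\lambda f$. Averaging over $X$ and using (4.1),
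$$\mathbf E\,\psi\big(f\cdot(F+\gamma\chi)\big)\le\mathbf E\,\psi(fF)-\gamma\langle\lambda f-h,\chi\rangle+\frac{\gamma^2}2\le\mathbf E\,\psi(fF)-\frac{\gamma^2}2 .$$
The nonnegative quantity $\mathbf E\,\psi(fF)$ starts at $\psi(0)=\lambda^2/2\le1/2$. At most $K^2$ updates are therefore possible, and one of the $K^2+1$ calls returns "none". $\square$

As [11] points out, some floor $\delta_0$ on the failure probability is unavoidable, since the noise may flip every label. For polynomially bounded parameters, the collision argument of [11] gives an exponentially small floor. The floor here is doubly exponentially small. The proof also applies to any noise pattern satisfying (2.1), however it was produced.

### 4.3 Comparison with earlier analyses

It is worth seeing why no compensation is needed. A booster with weight function $w$ asks its weak learner for a parity correlated with
$$f\cdot w(fF)=f\cdot\frac{w(F)+w(-F)}2+\frac{w(F)-w(-F)}2 .$$
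In general the label is multiplied by a function of $F$. Since $F$ depends on the noise, (2.1) does not control the resulting error. For $w(t)=\lambda-[t]_\lambda$ the multiplier is the constant $\lambda$, so the noise is only ever tested against a single parity. The second order queries, compensating functionals, dimension counts and collision estimate of [11] all become unnecessary.

Correcting a clipped predictor by its residual is an idea taken from [3,4,16], and [4] includes a version that clips only the accumulated sum. The usefulness under label noise of losses with a linear odd part, such as $\psi$, is studied in [14].

The shortest earlier route we know is the one indicated in [4, Section 5.1]. It collects the target's heavy low-degree Fourier coefficients with the extended statistical queries of [1], which can be simulated under persistent noise. It then builds a bounded function with nearly the same coefficients, running the Kushilevitz–Mansour algorithm on each intermediate hypothesis. The present proof is simpler in three respects:

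(1) Lemma 2.1 replaces the query model and its simulation under noise.

(2) One parity correlated with $g-h$ replaces two approximate spectra. No recursive sieve, Parseval identity or degree truncation is used.

(3) An unknown rate requires no estimation and no selection among hypotheses. An underestimate of $\rho$ cannot cause an inaccurate output, so the first output is accepted.

Our contribution is this arrangement, including the stopping rule in (3). We have not optimized the running time, and the algorithm of [2] is faster.

## 5 Statistical queries, compensation by a product formula

Theorems 3.1 and 4.1 of [11] have uses beyond DNF. We prove them together by treating the noise as part of the sample point.

Let $X$ now be any domain, let $k\in\{1,2\}$, and let $\mathbf P$ be a distribution on $X^k$. A noisy example consists of $x=(x_1,\dots,x_k)$ drawn from $\mathbf P$, with labels $y_i=f(x_i)\xi_i$. Given $x$, the signs $\xi_i$ have mean $\rho$ and are independent, except that $\xi_1=\xi_2$ when $x_1=x_2$. Different examples are independent. This is the independent noise model of [11] for $k=1$, and its pair-consistent model for $k=2$. Write $f(x)=(f(x_1),\dots,f(x_k))$.

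For $G:X^k\times\{-1,1\}^k\to[-M,M]$ define
$$G^{comp}(x,y)=\sum_{\ell\in\{-1,1\}^k}G(x,\ell)\prod_{i=1}^k\frac{1+\ell_iy_i/\rho}2. \tag{5.1}$$
When $k=2$ and $x_1=x_2$, the sum is restricted to $\ell_1=\ell_2$ and only the factor $i=1$ is kept. Expanding (5.1) gives the functionals of [11], without their assumption that $G$ is symmetric in the labels.

As in [11], we use the classical uniform convergence theory of Pollard and Haussler [9,15], under its usual measurability conditions. There is an absolute constant $C\ge1$ such that the following hold for every class $U$ of $[-1,1]$-valued functions and every $0<\alpha\le1/2$.

(a) If $U$ has pseudo-dimension at most $q$, where $q\ge1$, then for every probability measure $\mu$ it contains an $\alpha$-net in $L^1(\mu)$ of size at most $\alpha^{-Cq}$. For $\pm1$-valued classes, pseudo-dimension is VC dimension.

(b) Suppose that for every $\mu$, the class $U$ is covered by $N$ balls of radius $\alpha/C$ in $L^1(\mu)$. Then on $m$ independent, identically distributed points, every function in $U$ has sample mean within $\alpha$ of its expectation, except with probability at most $CN\exp(-\alpha^2m/C)$.

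**Theorem 5.1** *Let $\Phi$ be a class of targets of VC dimension at most $d$. Let $Q$ be a family of functionals as above such that each class $\{G(\cdot,\ell):G\in Q\}$ has pseudo-dimension at most $q$, where $d,q\ge1$. Let $0<\tau\le M/2$ and $\alpha=\tau\rho^k/M$. Then*
$$m=O\Big(\alpha^{-2}\big[(d+q)\log(1/\alpha)+\log(1/\delta)\big]\Big)$$
*examples suffice for the following to hold with probability at least $1-\delta$: simultaneously for all $f\in\Phi$ and $G\in Q$, the sample mean of $G^{comp}(x,y)$ is within $\tau$ of $\mathbf E_{x\sim\mathbf P}\,G(x,f(x))$.*

**PROOF.** Given $x$, the factors in (5.1) are independent. The $i$th has mean $(1+\ell_if(x_i))/2$, which is the indicator of $\ell_i=f(x_i)$. So $G^{comp}(x,y)$ has conditional mean $G(x,f(x))$.

The pairs $(x,\xi)$ are independent and identically distributed, with a law that does not depend on $f$ or $G$. On these pairs consider the functions
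$$u_{G,f}(x,\xi)=\frac{\rho^k}M\,G^{comp}\big(x,(f(x_i)\xi_i)_{i\le k}\big).$$
The absolute values of the weights in (5.1) sum to at most $\rho^{-k}$. Hence $|u_{G,f}|\le1$, and
$$|u_{G,f}-u_{G',f'}|\le\sum_\ell\frac{|G(x,\ell)-G'(x,\ell)|}M+\sum_i|f(x_i)-f'(x_i)|. \tag{5.2}$$
Indeed, either the last sum is at least $2$, or both functions use the same weights.

Fix a measure $\mu$ on the pairs. By (a), choose an $\alpha/(6C)$-net for each class $\{G(\cdot,\ell)/M\}$ under the law of $x$, and one for $\Phi$ under the average of the laws of the $x_i$. The right side of (5.2) has at most six terms. Combining the nets therefore covers $\{u_{G,f}\}$ by $\alpha^{-O(d+q)}$ balls of radius $\alpha/C$. Apply (b) and multiply by $M/\rho^k$. $\square$

**Remark:** For $k=1$ this gives the sample bound of [11, Theorem 3.1]. For $k=2$ it gives the analogue asserted in [11, Theorem 4.1], whose functional also has range of order $M/\rho^2$. A known variable rate is handled by dividing $y_i$ by $1-2\eta(x_i)$ in (5.1) and letting $\rho$ be a lower bound on these numbers. Under persistent noise, the labels have the distribution assumed above unless some point occurs in two different examples. The probability of that event is then added to $\delta$.
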